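\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\lo}[1]{\underline{#1}}

\title{Action Robust Reinforcement Learning without Burn-in:\\ Minimax Rates at Every Uncertainty Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In action robust reinforcement learning (RL), an adversary overrides each action of the agent with probability $\rho$. For $S$ states, $A$ actions, horizon $H$ and $K$ episodes, the ARRLC algorithm of Liu, Zhou, Liu and Lai has regret $\widetilde O(\sqrt{SAH^3K}+S^2AH^3)$. This bound is known to be tight only for very large $K$ and in the worst case over $\rho$. We show that, up to logarithmic factors, the minimax regret is
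\[
\min\{1,(1-\rho)H\}\cdot\min\{\sqrt{SAH^3K},\,HK\}
\]
for every $K$ and every $\rho$, provided that $S\ge5$, $A\ge3$ and $H\ge8$. The upper bound needs no such conditions. It is attained by Action Robust Reinforcement Learning with Validation (ARRLV), a polynomial-time algorithm that certifies its policy before every episode. ARRLV checks its Bellman backups against held-out data and widens a bonus only when a check fails. We prove that few checks can fail. The same method removes the lower-order term from the guarantee of Nash value iteration for zero-sum Markov games.
\end{abstract}

\section{Introduction}

A policy learned by reinforcement learning (RL) is not always executed as intended. The probabilistic action robust MDP of \cite{tessler} models this by handing control to an adversary with probability $\rho$ at each step. A policy is then judged by its return against the worst such adversary.

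Liu, Zhou, Liu and Lai \cite{arrlc} gave finite-sample guarantees for the episodic tabular version of this model. With $\iota=\log(2SAHK/\delta)$, their ARRLC algorithm has regret $O(\sqrt{SAH^3K}\,\iota+S^2AH^3\iota^2)$. We know of no later improvement for this model. Two questions remain. First, the leading term dominates only after a \emph{burn-in} of about $S^3AH^3$ episodes, and the bound is vacuous for $K\le S^2AH^2$. Second, the only lower bound is the one for standard MDPs, that is, for $\rho=0$. It cannot hold for all $\rho$, since every policy is optimal at $\rho=1$.

For standard MDPs, burn-in was eliminated by \cite{settling}. Their proof of optimism needs concentration only for the fixed function $V^*$. A robust guarantee asks for more. The learned policy must withstand its own best response, which depends on the data and may never have been played. Our approach is to obtain confidence bounds for data-dependent value functions at every state-action pair. Uniform concentration would give such bounds, but it costs the extra factor of $S$ that we want to remove.

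We answer both questions. Our contributions are the following.
\begin{itemize}
\item We give a validation scheme that makes Bernstein bonuses valid for all the data-dependent value functions that arise during planning. On average it inflates their confidence parameter by a factor of at most two.
\item We develop the ARRLV algorithm. With $\kappa=\min\{1,(1-\rho)H\}$, its regret and the sum of its sub-optimality certificates are $O(\kappa\sqrt{SAH^3K\iota\log(2K)})$ for every $K$. There is no additive term, and the bound never exceeds the order of the leading term in \cite{arrlc}, logarithms included.
\item We prove a lower bound for each $\rho$ that matches this up to logarithmic factors. The problem is as hard as standard RL until $1-\rho$ drops to $1/H$, and it becomes easier beyond that point.
\item We extend the upper bound to two-player zero-sum Markov games.
\end{itemize}

\begin{table}[ht]
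\centering
\begin{tabular}{llll}
\toprule
 & Range of $\rho$ & Regret & Episodes for accuracy $\epsilon$\\
\midrule
ARRLC \cite{arrlc} & all & $\sqrt{SAH^3K}+S^2AH^3$ & $SAH^3/\epsilon^2+S^2AH^3/\epsilon$\\
AR-UCBH \cite{arrlc} & all & $\sqrt{SAH^5K}+SAH^2$ & $SAH^5/\epsilon^2$\\
Modified MVP \cite{settling} & $\rho=0$ & $\sqrt{SAH^3K}$ & $SAH^3/\epsilon^2$\\
ARRLV (Theorem~\ref{thm:upper}) & all & $\kappa\sqrt{SAH^3K}$ & $\kappa^2SAH^3/\epsilon^2$\\
Lower bound (Theorem~\ref{thm:lower}) & all & $\kappa\sqrt{SAH^3K}$ & $\kappa^2SAH^3/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Bounds for $K\ge SAH$ and $\epsilon\lesssim\kappa H$, without logarithmic factors.}
\end{table}

\section{Related work}

We discuss the closest guarantees and the sources of our techniques. Robustness to perturbed states, rewards or transitions is not treated here.

\paragraph{Action robust RL} \cite{tessler} introduce the model and solve it by policy iteration when the MDP is known. \cite{klima} prove asymptotic convergence of a robust temporal difference method. \cite{arrlc} derive the episodic Bellman equations and the first two rows of the table. We keep their learning protocol and their coupled recursion for upper and lower value estimates, which builds on the policy certificates of \cite{dann}.

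\paragraph{Burn-in in episodic RL} For $\rho=0$, the optimal leading term goes back to the total variance argument of \cite{azar}. \cite{settling} obtain regret $O(\sqrt{SAH^3K\iota^5})$ for all $K$. They use doubling blocks of samples and a union bound over the possible update schedules, which they call profiles. Our Lemma~\ref{lem:alarm} adapts this idea to count failed checks. \cite{zamir} obtain expected regret $O(\sqrt{SAH^3K}+S^2AH^3\log^2K)$ for $\rho=0$, which is sharper than our bound by logarithmic factors when $K$ is very large. Lower bounds for $\rho=0$ are in \cite{domingues}, whose waiting state and pair of absorbing states we borrow.

\paragraph{Sample splitting and adaptive data analysis} A holdout set can be reused many times if it rarely influences the analyst. This principle, and the counting argument behind our Lemma~\ref{lem:val}, come from Thresholdout and SparseValidate \cite{dwork} and from the Ladder \cite{ladder}. In offline RL, \cite{offline} use one half of the trajectories to decide how many samples to take from the other half. \cite{multi} learn policies for a fixed finite set of rewards without burn-in, by replaying policies and evaluating candidates on data that is discarded after each phase. We keep the held-out data and use it inside value iteration to tune each bonus separately.

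\paragraph{Two-player zero-sum Markov games} With $A$ and $B$ actions for the two players, Nash-VI \cite{nashvi} has regret $\widetilde O(\sqrt{SABH^3K}+S^2ABH^3)$. It handles data-dependent best responses through an auxiliary bonus, and it plans with coarse correlated equilibria as in \cite{xie}. Section~\ref{sec:games} removes the second term.

\section{Problem formulation}

\paragraph{Tabular MDPs} The state space $\mathcal S$ has size $S$ and the action space $\mathcal A$ has size $A$. Every episode starts at a fixed state $s_1$ and lasts $H$ steps. We call $x=(h,s,a)$ a \emph{triple}. Playing $a$ in state $s$ at step $h$ yields an observation $(r,s')\in[0,1]\times\mathcal S$, drawn afresh from an unknown law that depends only on $x$. The reward $r$ has mean $R_h(s,a)$, and the next state $s'$ has law $P_h(\cdot|s,a)$. We write $[P_hV](s,a)=\sum_{s'}P_h(s'|s,a)V(s')$.

\paragraph{Action robust MDPs} Fix a known $\rho\in[0,1]$ and put $q=1-\rho$. The robust value $V^\pi_h(s)$ of a Markov policy $\pi$ is the minimum, over Markov policies $\pi'$, of the expected return from $(h,s)$ when actions are drawn from $q\pi+\rho\pi'$. Let $V_h^*=\max_\pi V_h^\pi$. By \cite[Theorem 1]{arrlc}, we have $V^\pi_{H+1}=V^*_{H+1}=0$ and
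\begin{align}
Q^\pi_h&=R_h+P_hV^\pi_{h+1}, & V^\pi_h(s)&=q\,\E_{a\sim\pi_h(\cdot|s)}Q^\pi_h(s,a)+\rho\min_aQ^\pi_h(s,a),\label{eq:bell}\\
Q^*_h&=R_h+P_hV^*_{h+1}, & V^*_h(s)&=q\max_aQ^*_h(s,a)+\rho\min_aQ^*_h(s,a).\label{eq:bellopt}
\end{align}

\paragraph{Learning protocol} As in \cite{arrlc}, the learner trains in the unperturbed MDP and simulates the adversary itself. In episode $k$ it announces a policy $\up\pi^k$, picks an adversarial policy $\pi'$, and executes $q\up\pi^k+\rho\pi'$. Its regret is
\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\up\pi^k}(s_1)\big).
\]

\paragraph{Additional notation} For $\delta\in(0,1]$, set
\[
\kappa=\min\{1,qH\},\qquad \iota=\log(2SAHK/\delta),\qquad \ell=\lceil\log(200SAHK^3/\delta)\rceil=O(\iota),\qquad T=\lceil K/2\rceil .
\]
For a function $g(r,s')$ with values in $[0,H]$, let $m_x(g)$ and $\sigma_x(g)$ be its mean and standard deviation for an observation at $x$. Ties are broken by a fixed rule.

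\section{Sub-optimality of a robust policy}

The usual way to certify a policy is to subtract a lower bound on $V^\pi$ from an upper bound on $V^*$. This cannot give the factor $\kappa$: at $\rho=1$ all policies are optimal, but their common value is still unknown. We therefore bound the difference directly. The recursion below is in the spirit of the error recursions used in reward-free exploration \cite{kaufmann}.

\begin{lemma}\label{lem:gap}
Let $\pi$ be deterministic, and let $w_h(s)\ge\max_aQ_h^*(s,a)-Q_h^*(s,\pi_h(s))$. Suppose that $W_{H+1}=0$, $U_h\ge P_hW_{h+1}$, and
\[
W_h(s)=w_h(s)/H+qU_h(s,\pi_h(s))+\rho\max_aU_h(s,a).
\]
Then $V_h^*-V_h^\pi\le qH\,W_h$ for all $h$.
\end{lemma}

\begin{proof}
The claim holds at step $H+1$. If it holds at step $h+1$, then $Q_h^*-Q_h^\pi=P_h(V^*_{h+1}-V^\pi_{h+1})\le qH\,U_h$. A difference of two minima is at most the maximum of the differences. Hence \eqref{eq:bell} and \eqref{eq:bellopt} give
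\[
(V_h^*-V_h^\pi)(s)\le qw_h(s)+q(Q_h^*-Q_h^\pi)(s,\pi_h(s))+\rho\max_a(Q_h^*-Q_h^\pi)(s,a)\le qH\,W_h(s).\qedhere
\]
\end{proof}

\section{Algorithm and main results}

This section presents Action Robust Reinforcement Learning with Validation (ARRLV), listed as Algorithm~\ref{alg}. It computes all estimates from \emph{training} episodes. Separate \emph{validation} episodes serve only to detect that an estimate has been overfitted, in which case the bonus of that one estimate is enlarged.

\subsection{Algorithm description}

The episodes are grouped into $T$ rounds. Round $t$ consists of planning, the training episode $2t-1$, and the validation episode $2t$. The last validation episode is omitted if $K$ is odd.

\paragraph{Cells} A \emph{cell} is a pair $z=(x,n)$, where $x$ is a triple and $n=2^i\ell$ with $0\le i\le\lfloor\log_2K\rfloor$. The number of cells is
\[
Z=SAH(1+\lfloor\log_2K\rfloor)\le SAHK .
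\]
The \emph{training block} of $z$ consists of observations $n+1,\dots,2n$ among those made at $x$ in training episodes. Its \emph{validation block} is defined in the same way from the validation episodes. Let $N_x^t$ be the number of training visits to $x$ before round $t$. The triple is \emph{unknown} if $N_x^t<8\ell$. Otherwise exactly one of its cells satisfies $8n\le N_x^t<16n$, and this cell is \emph{active}.

\paragraph{Validated bonuses} Planning at step $h$ needs the means of three \emph{queries}:
\[
\up g(r,s')=r+\up V_{h+1}(s'),\qquad \lo g(r,s')=r+\lo V_{h+1}(s'),\qquad g^\circ(r,s')=W_{h+1}(s').
\]
For an active cell, let $\hat m(g)$ and $\hat\sigma^2(g)$ be the sample mean and the unbiased sample variance of $g$ on the training block. Define $\check m(g)$ and $\check\sigma^2(g)$ likewise on the validation block. Each cell has a counter $j_z$. With $\lambda=j_z\ell/n$, the \emph{check} is that all three queries satisfy
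\begin{equation}\label{eq:check}
|\hat\sigma(g)-\check\sigma(g)|\le4H\sqrt\lambda
\qquad\text{and}\qquad
|\hat m(g)-\check m(g)|\le3\hat\sigma(g)\sqrt\lambda+7H\lambda .
\end{equation}
A failed check is an \emph{alarm}. It increases $j_z$ by one, and the check is repeated. The check is skipped if the validation block is incomplete, which is unlikely ever to happen. With the final value of $\lambda$, the bonus is
\begin{equation}\label{eq:bonus}
\theta(g)=5\hat\sigma(g)\sqrt\lambda+16H\lambda .
\end{equation}
Thus the validation data affects the estimates only through the counters.

\paragraph{The simulated adversary} Planning produces the agent's policy $\up\pi$ and two adversarial policies. The policy $\lo\pi$ seeks a low return, as in ARRLC. The policy $\pi^\circ$ seeks states where the action of $\up\pi$ may be wrong. For $\tau\in\{0,\dots,H+1\}$, define the behavior policy
\begin{equation}\label{eq:behavior}
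\mu_h^{(\tau)}=q\up\pi_h+\rho\pi'_h,\qquad
\pi'_h=\begin{cases}\pi_h^\circ,&h<\tau,\\ \up\pi_h,&h=\tau,\\ \lo\pi_h,&h>\tau.\end{cases}
\end{equation}
Each episode draws its own $\tau$. The values $0$ and $H+1$ have probability $1/3$ each, and every other value has probability $1/(3H)$.

\begin{algorithm}[htb]
\caption{ARRLV (Action Robust Reinforcement Learning with Validation)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $j_z=1$ for every cell $z$, and $\up V_{H+1}=\lo V_{H+1}=W_{H+1}=0$.
\FOR{round $t=1,\dots,T$}
\FOR{step $h=H,\dots,1$}
\FOR{each triple $x=(h,s,a)$}
\IF{$x$ is unknown}
\STATE $\lambda_x\gets1$, \ $\up Q_h(s,a)\gets H-h+1$, \ $\lo Q_h(s,a)\gets0$, \ $U_h(s,a)\gets H-h$.
\ELSE
\STATE Let $z=(x,n)$ be the active cell. If its validation block is complete, increase $j_z$ by one as long as the check \eqref{eq:check} fails.
\STATE $\lambda_x\gets j_z\ell/n$. Define $\theta$ by \eqref{eq:bonus} with $\lambda=\lambda_x$.
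\STATE $\up Q_h(s,a)\gets\min\{H-h+1,\ \hat m(\up g)+\theta(\up g)\}$, \ $\lo Q_h(s,a)\gets\max\{0,\ \hat m(\lo g)-\theta(\lo g)\}$.
\STATE $U_h(s,a)\gets\min\{H-h,\ \hat m(g^\circ)+\theta(g^\circ)\}$.
\ENDIF
\ENDFOR
\FOR{each state $s$}
\STATE $\up\pi_h(s)\gets\argmax_a\up Q_h(s,a)$, \ $\lo\pi_h(s)\gets\argmin_a\lo Q_h(s,a)$, \ $\pi^\circ_h(s)\gets\argmax_aU_h(s,a)$.
\STATE $\up V_h(s)\gets q\up Q_h(s,\up\pi_h(s))+\rho\up Q_h(s,\lo\pi_h(s))$, \ $\lo V_h(s)\gets q\lo Q_h(s,\up\pi_h(s))+\rho\lo Q_h(s,\lo\pi_h(s))$.
\STATE $w_h(s)\gets(\up Q_h-\lo Q_h)(s,\up\pi_h(s))$, \ $W_h(s)\gets w_h(s)/H+qU_h(s,\up\pi_h(s))+\rho U_h(s,\pi_h^\circ(s))$.
\ENDFOR
\ENDFOR
\FOR{episode $k\in\{2t-1,2t\}$ with $k\le K$}
\STATE Announce $\up\pi^k=\up\pi$, the interval $\mathcal I_k=[\lo V_1(s_1),\up V_1(s_1)]$, and $\epsilon_k=\min\{|\mathcal I_k|,\ qH\,W_1(s_1)\}$.
\STATE Draw $\tau$ and execute $\mu^{(\tau)}$. Store the data for training if $k$ is odd, and for validation otherwise.
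\ENDFOR
\ENDFOR
\RETURN $\pi^{out}$, an announced policy with the smallest $\epsilon_k$.
\end{algorithmic}
\end{algorithm}

Backward induction on $h$, using $\lo Q_h\le\hat m(\lo g)\le\hat m(\up g)\le\up Q_h$ at active cells, shows that for any data
\begin{equation}\label{eq:range}
0\le\lo Q_h\le\up Q_h\le H-h+1,\qquad 0\le\lo V_h\le\up V_h\le H-h+1,\qquad 0\le W_h\le H-h+1 .
\end{equation}
So all queries take values in $[0,H]$, and the check passes whenever $\lambda\ge1$. No counter can exceed $K$, and the running time is polynomial in $S,A,H,K$.

\subsection{Theoretical guarantee}

Define
\[
\mathcal R(K)=\min\Big\{HK,\ 4000\sqrt{SAH^3K\,\ell\log_2(2K)}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $S,A,H,K\ge1$, $\rho\in[0,1]$ and $\delta\in(0,1]$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies all of the following.
\begin{itemize}
\item For every $k$, both $V_1^*(s_1)$ and $V_1^{\up\pi^k}(s_1)$ lie in $\mathcal I_k$, and their difference is at most $\epsilon_k$.
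\item $\mathrm{Regret}(K)\le\sum_k\epsilon_k\le\kappa\,\mathcal R(K)$, and $\sum_k|\mathcal I_k|\le\mathcal R(K)$.
\item $V_1^*(s_1)-V_1^{\pi^{out}}(s_1)\le\epsilon$ for every $\epsilon>0$ such that $K\ge c_0\kappa^2SAH^3\iota\log(2K)/\epsilon^2$, where $c_0$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $S\ge5$, $A\ge3$, $H\ge8$, $K\ge1$ and $\rho\in[0,1]$. Consider any learner that plays arbitrary actions for $K$ episodes and produces Markov policies $\pi^1,\dots,\pi^K$, each of which may depend on all the data. There is an MDP on which, with probability at least $1/7$,
\[
\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)\ \ge\ 10^{-6}\,\kappa\,\min\big\{HK,\sqrt{SAH^3K}\big\}.
\]
\end{theorem}

Theorem~\ref{thm:lower} also bounds the sample complexity, by taking every $\pi^k$ to be the final output. If $\delta<1/7$ and $\epsilon<10^{-6}\kappa H$, a budget of $\Omega(\kappa^2SAH^3/\epsilon^2)$ episodes is necessary. This is the whole nontrivial range of $\epsilon$ up to a constant, since every policy is $\kappa H$-optimal: the agent acts at least once with probability at most $\kappa$. The proof is in Appendix~\ref{app:lower}.

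\section{Proof sketch}

We state the lemmas behind Theorem~\ref{thm:upper} and deduce the theorem from them. Appendices~\ref{app:val} and~\ref{app:regret} contain their full proofs. A superscript $t$ marks a quantity computed in round $t$, and we drop it when the round is fixed. Let $p_x^t$ be the probability, given the earlier rounds, that the training episode of round $t$ visits $x$.

\subsection{Validity of the bonuses}

Consider a block of $n$ observations at $x$ on which $g$ has sample mean $\tilde m$ and unbiased sample variance $\tilde\sigma^2$. We call it \emph{$u$-accurate} for $g$ if
\begin{equation}\label{eq:acc}
|\tilde m-m_x(g)|\le\sigma_x(g)\sqrt{\frac{2u}{n}}+\frac{Hu}{3n}
\qquad\text{and}\qquad
|\tilde\sigma-\sigma_x(g)|\le2H\sqrt{\frac un}.
\end{equation}
We use three events.
\begin{itemize}
\item $\cE^N$: no check is skipped, and $\sum_{i<t}p_x^i\le2N_x^t\log2+2\ell$ for all $x$ and $t\le T$.
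\item $\cE^V$: whenever a cell is checked with counter value $j$, its validation block is $j\ell$-accurate for the three current queries.
\item $\cE^A$: fewer than $Z$ alarms occur in the whole run.
\end{itemize}

\begin{lemma}\label{lem:count}
$\PP(\cE^N)\ge1-\delta/100$.
\end{lemma}

\begin{lemma}\label{lem:val}
$\PP(\cE^N\setminus\cE^V)\le\delta/8$.
\end{lemma}

\begin{lemma}\label{lem:alarm}
$\PP\big((\cE^N\cap\cE^V)\setminus\cE^A\big)\le\delta/7$.
\end{lemma}

The last two lemmas are the core of the paper. A validation block influences the run only through the times of its own alarms, so a short union bound keeps \emph{every} validation block accurate. A training block has far more influence, and we do not claim that it stays $\ell$-accurate. However, each alarm witnesses a further deviation of a training block. That deviation is unlikely enough to pay for listing the alarm in a union bound over all schedules. Hence there is less than one alarm per cell \emph{on average}, which is all that the regret bound needs.

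\subsection{Monotonicity}

Let $\cE=\cE^N\cap\cE^V\cap\cE^A$, and put $e_x(g)=10\sigma_x(g)\sqrt{\lambda_x}+92H\lambda_x$.

\begin{lemma}\label{lem:step}
On $\cE$, in every round and at every triple $x=(h,s,a)$,
\begin{align*}
0&\le\up Q_h(s,a)-m_x(\up g)\le e_x(\up g),\\
0&\le m_x(\lo g)-\lo Q_h(s,a)\le e_x(\lo g),\\
0&\le U_h(s,a)-m_x(g^\circ)\le e_x(g^\circ).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:mono}
On $\cE$, in every round and for every $h$, we have $\lo V_h\le V_h^{\up\pi}\le V_h^*\le\up V_h$ and $V_h^*-V_h^{\up\pi}\le qH\,W_h$.
\end{lemma}

\subsection{Regret analysis}

Both certificates are controlled by the single quantity $\Gamma^t=\sum_xp_x^t\lambda_x^t$.

\begin{lemma}\label{lem:width}
On $\cE$, both $\up V_1^t(s_1)-\lo V_1^t(s_1)$ and $W_1^t(s_1)$ are at most $H\min\{1,210\sqrt{\Gamma^t}\}$ in every round $t$.
\end{lemma}

\begin{lemma}\label{lem:sum}
On $\cE$, we have $\sum_{t=1}^T\Gamma^t\le78\,\ell Z$.
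\end{lemma}

\paragraph{Putting all together} By Lemmas~\ref{lem:count}--\ref{lem:alarm}, $\PP(\cE)\ge1-\delta$. Assume $\cE$. Lemma~\ref{lem:mono} gives the first claim of Theorem~\ref{thm:upper}. Let $\beta_t=H\min\{1,210\sqrt{\Gamma^t}\}$. By Lemma~\ref{lem:width}, an episode $k$ of round $t$ has $|\mathcal I_k|\le\beta_t$ and $\epsilon_k\le\kappa\beta_t$. The sum of $\beta_t$ over all $K$ episodes is at most $HK$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:sum}, it is also at most
\[
420H\sum_{t=1}^T\sqrt{\Gamma^t}\le420H\sqrt{78\,\ell ZT}\le4000\sqrt{SAH^3K\,\ell\log_2(2K)} .
\]
This proves the second claim. The third follows from $\min_k\epsilon_k\le\kappa\mathcal R(K)/K$. \qed

\section{Extension to zero-sum Markov games}\label{sec:games}

Now let the observation depend on a pair of actions $(a,b)$, chosen simultaneously by a max-player with $A$ actions and a min-player with $B$ actions. The learner controls both players. For Markov policies $\mu$ and $\nu$ of the two players, let $V^{\mu,\dagger}$ and $V^{\dagger,\nu}$ be their values against a best response.

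We modify Algorithm~\ref{alg} as follows. Triples become tuples $(h,s,a,b)$, and $AB$ replaces $A$ in $\ell$, $Z$ and $\mathcal R(K)$. Only the queries $\up g$ and $\lo g$ are kept. As in \cite{xie,nashvi}, at each $(h,s)$ we choose a distribution $\pi_h(s)$ on pairs $(a,b)$ such that
\begin{equation}\label{eq:cce}
\begin{aligned}
\up V_h(s)&:=\E_{\pi_h(s)}\up Q_h(s,a,b)\ \ge\ \max_{a'}\E_{\pi_h(s)}\up Q_h(s,a',b),\\
\lo V_h(s)&:=\E_{\pi_h(s)}\lo Q_h(s,a,b)\ \le\ \min_{b'}\E_{\pi_h(s)}\lo Q_h(s,a,b').
\end{aligned}
\end{equation}
These linear constraints are feasible, because a Nash equilibrium of the bimatrix game $(\up Q_h,-\lo Q_h)$ satisfies them. We take the lexicographically smallest solution. Both episodes of the round execute $\pi$, and the announced policies $\mu^k,\nu^k$ are its marginals.

\begin{theorem}\label{thm:games}
For every $K\ge1$, with probability at least $1-\delta$,
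\[
\sum_{k=1}^K\big(V_1^{\dagger,\nu^k}(s_1)-V_1^{\mu^k,\dagger}(s_1)\big)\le\mathcal R(K)=\widetilde O\big(\sqrt{SABH^3K}\big),
\]
and the summand of the episode with the shortest interval $\mathcal I_k$ is at most $\mathcal R(K)/K$.
\end{theorem}

Hence $\widetilde O(SABH^3/\epsilon^2)$ episodes suffice to find a Markov $\epsilon$-approximate Nash equilibrium, for every $\epsilon\in(0,H]$. We do not claim that the factor $AB$ is optimal. The proof is in Appendix~\ref{app:games}.

\section{Conclusion}

We have determined the minimax regret and sample complexity of action robust RL up to logarithmic factors, for all sample sizes and all uncertainty levels. The main tool is a validation step that keeps Bernstein bonuses valid for data-dependent value functions at a constant average cost. Our constants are not optimized, and we have not evaluated ARRLV empirically. Removing the logarithmic factors and finding the sharp dependence on $\rho$ when $A=2$ are left open.

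\begin{thebibliography}{99}\small
\bibitem{tessler} C. Tessler, Y. Efroni and S. Mannor. Action robust reinforcement learning and applications in continuous control. ICML, 2019.
\bibitem{arrlc} G. Liu, Z. Zhou, H. Liu and L. Lai. Efficient action robust reinforcement learning with probabilistic policy execution uncertainty. TMLR, 2024. Statements are cited from arXiv:2307.07666.
\bibitem{settling} Z. Zhang, Y. Chen, J. D. Lee and S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023, revised 2025.
\bibitem{klima} R. Klima, D. Bloembergen, M. Kaisers and K. Tuyls. Robust temporal difference learning for critical domains. AAMAS, 2019.
\bibitem{dann} C. Dann, L. Li, W. Wei and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. ICML, 2019.
\bibitem{azar} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
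\bibitem{zamir} G. Zamir, V. Boone, M. Zurek and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
\bibitem{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
\bibitem{ladder} A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.
\bibitem{offline} G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.
\bibitem{multi} Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
\bibitem{nashvi} Q. Liu, T. Yu, Y. Bai and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. ICML, 2021.
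\bibitem{xie} Q. Xie, Y. Chen, Z. Wang and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
\bibitem{kaufmann} E. Kaufmann, P. M\'enard, O. D. Domingues, A. Jonsson, E. Leurent and M. Valko. Adaptive reward-free exploration. ALT, 2021.
\bibitem{mp} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
\end{thebibliography}

\appendix

\section{Proofs for the validation step}\label{app:val}

We use two inequalities from \cite[Theorems 3 and 10]{mp}. Take $n\ge2$ i.i.d.\ variables in $[0,1]$ with mean $m$, variance $\sigma^2$, sample mean $\tilde m$ and unbiased sample variance $\tilde\sigma^2$. For $u>0$, each of the four events
\[
\pm(\tilde m-m)>\sigma\sqrt{2u/n}+u/(3n),\qquad \pm(\tilde\sigma-\sigma)>\sqrt{2u/(n-1)}
\]
has probability at most $e^{-u}$. Our blocks have size $n\ge\ell\ge6$. After rescaling by $H$, it follows that for any three queries independent of a block,
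\begin{equation}\label{eq:conc}
\PP(\text{the block is not $u$-accurate for all three queries})\le12e^{-u}.
\end{equation}
We also note that the choice of $\ell$ gives
\begin{equation}\label{eq:ell}
12\,ZT(T+1)e^{-\ell}\le24\,SAHK^3e^{-\ell}\le\delta/8 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:count}}

Fix $x$, and let $\check N_x^t$ count its validation visits before round $t$. Given the earlier rounds, the two episodes of round $t$ are independent. Each visits $x$ once with probability $p=p_x^t$, and otherwise not at all. Since $1-p/2\le e^{-p/2}$ and $(1+p/2)(1-p/2)\le1$, the processes
\[
2^{-N_x^t}\exp\Big(\tfrac12\sum_{i<t}p_x^i\Big)
\qquad\text{and}\qquad
(3/2)^{N_x^t}\,2^{-\check N_x^t}
\]
are nonnegative supermartingales that start at $1$. By Ville's inequality, both stay below $e^\ell$ for all $x$ and $t$, except with probability $2SAHe^{-\ell}\le\delta/100$.

The bound on the first process is the inequality in $\cE^N$. If $(x,n)$ is active, then $N_x^t\ge8n\ge8\ell$, and the bound on the second process gives
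\[
\check N_x^t\log2\ge N_x^t\log(3/2)-\ell\ge0.28\,N_x^t .
\]
So $\check N_x^t\ge N_x^t/4\ge2n$, and the validation block is complete. \qed

\subsection{The oracle run}

We realize the randomness as follows. Each triple has two infinite i.i.d.\ sequences of observations. Its $i$-th training visit receives the $i$-th entry of the first sequence, and its $i$-th validation visit receives the $i$-th entry of the second. Each episode has its own seed for drawing $\tau$ and the actions. All sequences and seeds are independent. This gives the correct law, because every visit receives an entry that has not been read before. All $2Z$ blocks are now defined, whether or not they are ever observed. They are disjoint segments of the sequences, so they are mutually independent.

The \emph{oracle run} is Algorithm~\ref{alg} on the same sequences and seeds, with one change. It plays no validation episodes, and it reads the validation blocks directly from the sequences. In particular it never skips a check. On $\cE^N$ the actual run skips no check either. By induction over the rounds, the two runs then have the same checks, counters, estimates and training episodes. So it suffices to prove that the oracle run satisfies
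\[
\PP\big((\cE^V)^c\big)\le\delta/8\qquad\text{and}\qquad\PP(\cE^V\setminus\cE^A)\le\delta/7 .
\]
The next two proofs concern the oracle run.

\subsection{Proof of Lemma~\ref{lem:val}}

Fix a cell $z$ at step $h$, a round $t$, an integer $j\ge1$, and a list $t_1\le\dots\le t_{j-1}$ of rounds before $t$. Modify the oracle run so that $z$ is never checked, and its counter is instead increased once for each entry of the list, in the round given by that entry. This run never reads the validation block of $z$. Its three queries at step $h$ of round $t$ are therefore independent of that block. By \eqref{eq:conc}, the block is $j\ell$-accurate for them, except with probability $12e^{-j\ell}$.

There are at most $T^{j-1}$ lists. By \eqref{eq:ell}, the probability that this fails for some $z$, $t$, $j$ and list is at most
\[
12Z\sum_{j\ge1}(Te^{-\ell})^j\le24\,ZTe^{-\ell}\le\delta/8 .
\]

Suppose that there is no failure, and that the oracle run checks $z$ in round $t$. Let $j$ be the counter of $z$ at the start of that round, and take the list of its $j-1$ earlier alarms. The modified run with this list agrees with the oracle run until step $h$ of round $t$ is reached, so it has the same queries there. The validation block is thus $j\ell$-accurate for the queries of the oracle run. During the checks of round $t$ the queries stay fixed and the counter can only grow. Since \eqref{eq:acc} becomes weaker as $u$ grows, $\cE^V$ holds. \qed

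\subsection{Proof of Lemma~\ref{lem:alarm}}

\paragraph{An alarm implies an inaccurate training block} Suppose that both blocks of a cell are $j\ell$-accurate for $g$, and put $\lambda=j\ell/n$. Then $|\hat\sigma-\check\sigma|\le4H\sqrt\lambda$. Since $\sigma_x\le\hat\sigma+2H\sqrt\lambda$, we also have
\[
|\hat m-\check m|\le2\sigma_x\sqrt{2\lambda}+\tfrac23H\lambda\le2\sqrt2\,\hat\sigma\sqrt\lambda+\big(4\sqrt2+\tfrac23\big)H\lambda\le3\hat\sigma\sqrt\lambda+7H\lambda .
\]
So $g$ satisfies \eqref{eq:check}. Let $y_z$ be the total number of alarms of $z$. If $y_z\ge1$, the last of them occurs at counter value $y_z$. Hence on $\cE^V$ the following holds.
\begin{quote}
$(\ast)$ For every cell $z$ with $y_z\ge1$, the training block of $z$ fails to be $y_z\ell$-accurate for one of the three queries at its step, in the round of its last alarm.
\end{quote}

\paragraph{A fixed schedule} A \emph{schedule} $\Sigma$ gives, for each cell, the round in which it first becomes active, or ``never''. It also gives a multiset of alarms, each of which is a pair of a cell and a round. At most $(T+1)^Z(ZT)^y$ schedules have $y$ alarms.

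Fix a deterministic schedule $\Sigma$ with $y=\sum_zy_z$ alarms. For each round $t$, carry out the planning of Algorithm~\ref{alg} with no checks, as follows. Each triple uses its largest cell that $\Sigma$ activates by round $t$, and it is unknown if there is none. The counter of a cell is one plus the number of its alarms in $\Sigma$ up to and including round $t$. Call the resulting queries the $\Sigma$-queries. Planning is recomputed backward from step $H$ in every round. So the $\Sigma$-queries at step $h$, in all rounds, are functions of the training blocks at steps $h+1,\dots,H$ only.

Let $F(\Sigma)$ be the event that $(\ast)$ holds for the alarms of $\Sigma$ and the $\Sigma$-queries. Reveal the training blocks one at a time, in order of decreasing step. When the block of $z$ is revealed, its queries are already determined, and the block is independent of everything revealed before it. Applying \eqref{eq:conc} conditionally to each cell gives
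\[
\PP(F(\Sigma))\le\prod_{z:\,y_z\ge1}12e^{-y_z\ell}\le(12e^{-\ell})^y .
\]

\paragraph{All schedules} If $\Sigma$ is the realized schedule, the $\Sigma$-queries are the queries of the oracle run. So on $\cE^V\setminus\cE^A$, the event $F(\Sigma)$ occurs for some schedule with $y\ge Z$ alarms. By \eqref{eq:ell}, this has probability at most
\[
\sum_{y\ge Z}(T+1)^Z(12ZTe^{-\ell})^y\le\sum_{y\ge Z}\big(12ZT(T+1)e^{-\ell}\big)^y\le\sum_{y\ge1}(\delta/8)^y\le\delta/7 .
\]
This proves the lemma. \qed

\section{Proofs for monotonicity and the regret analysis}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:step}}

By \eqref{eq:range}, we have $m_x(\up g),m_x(\lo g)\in[0,H-h+1]$ and $m_x(g^\circ)\in[0,H-h]$. This proves the lemma for an unknown triple, since then $\lambda_x=1$.

Otherwise let $\lambda=\lambda_x$ and fix a query $g$. The last check passed with this $\lambda$, and by $\cE^V$ the validation block is $n\lambda$-accurate. Combining \eqref{eq:check} and \eqref{eq:acc} gives $|\hat\sigma-\sigma_x|\le6H\sqrt\lambda$ and
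\[
|\hat m-m_x|\le3\hat\sigma\sqrt\lambda+7H\lambda+(\hat\sigma+6H\sqrt\lambda)\sqrt{2\lambda}+\tfrac13H\lambda\le5\hat\sigma\sqrt\lambda+16H\lambda=\theta(g).
\]
Moreover $2\theta(g)\le10(\sigma_x+6H\sqrt\lambda)\sqrt\lambda+32H\lambda=e_x(g)$. Therefore $\hat m+\theta\in[m_x,m_x+e_x]$ and $\hat m-\theta\in[m_x-e_x,m_x]$. By the ranges of the means noted above, truncation keeps the estimates in these intervals. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}

The first chain of inequalities holds at step $H+1$. Assume it at step $h+1$. Lemma~\ref{lem:step} gives
\[
\lo Q_h\le R_h+P_h\lo V_{h+1}\le Q_h^{\up\pi}\le Q_h^*\le R_h+P_h\up V_{h+1}\le\up Q_h .
\]
By \eqref{eq:bell} and \eqref{eq:bellopt},
\begin{align*}
\up V_h(s)&=q\max_a\up Q_h(s,a)+\rho\up Q_h(s,\lo\pi_h(s))\ge V_h^*(s),\\
\lo V_h(s)&=q\lo Q_h(s,\up\pi_h(s))+\rho\min_a\lo Q_h(s,a)\le V_h^{\up\pi}(s).
\end{align*}
This completes the induction. It also shows that $w_h(s)\ge\max_aQ_h^*(s,a)-Q_h^*(s,\up\pi_h(s))$. Lemma~\ref{lem:step} gives $U_h\ge P_hW_{h+1}$, so Lemma~\ref{lem:gap} yields the second claim. \qed

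\subsection{Proof of Lemma~\ref{lem:width}}

We first prove a self-bounding form of the total variance argument (compare \cite{azar,settling}). It concerns fixed functions, and its expectations are over a fresh trajectory.

\begin{lemma}\label{lem:eval}
Fix a Markov policy $\mu$, numbers $\lambda_x\ge0$ and a step $i\in\{1,\dots,H\}$. Let $x_h=(h,s_h,a_h)$ and $r_h$ be generated by $\mu$, and put $\Gamma=\E\sum_{h=1}^H\lambda_{x_h}$. Let $F_h:\mathcal S\to[0,H-h+1]$ for $i\le h\le H+1$. For $i\le h\le H$, let $c_h\in[0,1]$ be a function of $(s_h,r_h)$, and define
\[
Y_h=c_h+F_{h+1}(s_{h+1}),\qquad \sigma_h^2=\mathrm{Var}(Y_h\mid s_h,a_h),\qquad \xi_h=F_h(s_h)-\E[Y_h\mid s_h].
\]
If $|\xi_h|\le\E\big[10\sigma_h\sqrt{\lambda_{x_h}}+92H\lambda_{x_h}\mid s_h\big]$ for $i\le h\le H$, then
\[
\Big|\E F_i(s_i)-\E\sum_{h=i}^Hc_h\Big|\le40H\sqrt\Gamma .
\]
\end{lemma}

\begin{proof}
The left side is at most $H$, so we may assume $\sqrt\Gamma\le1/40$. By telescoping, it is also at most $\Xi=\sum_{h=i}^H\E|\xi_h|$. We have $Y_h^2\le F_{h+1}(s_{h+1})^2+2H$ and $(F_h(s_h)-\xi_h)^2\ge F_h(s_h)^2-2H|\xi_h|$. Hence
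\[
\E\sigma_h^2\le\E\,\mathrm{Var}(Y_h\mid s_h)\le\E F_{h+1}(s_{h+1})^2-\E F_h(s_h)^2+2H+2H\,\E|\xi_h| .
\]
Since $F_{H+1}=0$, summing gives $\sum_{h=i}^H\E\sigma_h^2\le2H^2+2H\Xi$. By the Cauchy--Schwarz inequality and $\sqrt{200H\Gamma\Xi}\le\Xi/2+100H\Gamma$,
\[
\Xi\le10\sqrt{\Gamma(2H^2+2H\Xi)}+92H\Gamma\le15H\sqrt\Gamma+\Xi/2+192H\Gamma .
\]
Thus $\Xi\le30H\sqrt\Gamma+384H\Gamma\le40H\sqrt\Gamma$.
\end{proof}

Now fix an outcome in $\cE$ and a round $t$, so that all estimates and policies are fixed. Let $\E_\tau$ denote expectation over a fresh trajectory of $\mu^{(\tau)}$, and let $\Gamma_\tau=\E_\tau\sum_h\lambda_{x_h}$. By the law of $\tau$,
\begin{equation}\label{eq:mix}
3\Gamma^t=\Gamma_0+\frac1H\sum_{i=1}^H\Gamma_i+\Gamma_{H+1}.
\end{equation}
We use Lemma~\ref{lem:eval} in three ways. Each time, $F_h(s)$ is the average of $\up Q_h(s,\cdot)$, $\lo Q_h(s,\cdot)$ or $w_h(s)/H+U_h(s,\cdot)$ under the chosen policy. The hypothesis on $\xi_h$ therefore follows from Lemma~\ref{lem:step}.

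\paragraph{The value interval} Take $\mu^{(0)}=q\up\pi+\rho\lo\pi$, $i=1$ and $c_h=r_h$. Apply the lemma with $F=\up V$ and with $F=\lo V$. The expected return is the same in both applications, so
\[
\up V_1(s_1)-\lo V_1(s_1)\le80H\sqrt{\Gamma_0}\le80\sqrt3\,H\sqrt{\Gamma^t}.
\]

\paragraph{The width at step $i$} Take $\mu^{(i)}$ with $1\le i\le H$, and $c_h=r_h$. By \eqref{eq:behavior}, this policy plays $\up\pi_i$ at step $i$ and follows $\mu^{(0)}$ afterwards. Apply the lemma with $F_i(s)=\up Q_i(s,\up\pi_i(s))$ and $F_h=\up V_h$ for $h>i$. Apply it again with $\lo Q_i$ and $\lo V_h$ in their place. The policies $\mu^{(i)}$ and $\mu^{(H+1)}$ agree before step $i$, so
\[
\E_{H+1}w_i(s_i)=\E_iw_i(s_i)\le80H\sqrt{\Gamma_i}.
\]

\paragraph{The function $W$} Take $\mu^{(H+1)}=q\up\pi+\rho\pi^\circ$, $i=1$, $F=W$ and $c_h=w_h(s_h)/H$. The lemma, the previous display, Jensen's inequality and \eqref{eq:mix} give
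\[
W_1(s_1)\le\frac1H\sum_{i=1}^H80H\sqrt{\Gamma_i}+40H\sqrt{\Gamma_{H+1}}\le120\sqrt3\,H\sqrt{\Gamma^t}\le210H\sqrt{\Gamma^t}.
\]
Both quantities in Lemma~\ref{lem:width} are also at most $H$, by \eqref{eq:range}. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Let $z=(x,n)$ be a cell that is active at some time, and let $t$ be the last round in which it is active. Then $N_x^t<16n$. By $\cE^N$ and $n\ge\ell$,
\[
\sum_{i\le t}p_x^i\le32n\log2+2\ell+1\le26n .
\]
While $z$ is active, $\lambda_x\le(1+y_z)\ell/n$, where $y_z$ is its total number of alarms. So $z$ contributes at most $26\ell(1+y_z)$ to $\sum_t\Gamma^t$. In the same way, the rounds in which a given triple is unknown contribute at most $26\ell$. On $\cE^A$ we have $\sum_zy_z<Z$, so the total is at most $26\ell(SAH+2Z)\le78\ell Z$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The claim is trivial if $q=0$, so assume $q>0$. The instance gives the agent a window of about $\min\{1/q,H\}$ steps in which to choose between a safe option and a risky one. Which is better depends on whether the risky branch contains a hidden mark.

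\paragraph{Parameters} Let
\[
L=\min\{\lfloor1/q\rfloor,\lfloor H/8\rfloor\},\quad J=\lfloor H/(8L)\rfloor,\quad S_0=\lfloor(S-3)/2\rfloor,\quad C=S_0J,\quad M=L(A-1),
\]
and
\[
\gamma=\min\big\{1/8,\sqrt{CM/(8K)}\big\},\qquad \alpha=1-\rho^L .
\]
We have $S_0\ge S/6$, $LJ\ge H/16$ and $A-1\ge2A/3$, so $CM\ge SAH/144$. Also $\kappa/16\le qL\le1$. Therefore
\begin{equation}\label{eq:params}
\gamma\ge\tfrac1{34}\min\big\{1,\sqrt{SAH/K}\big\},\qquad \alpha\ge1-e^{-qL}\ge qL/2\ge\kappa/32 .
\end{equation}
If $\rho\ge1/2$, put $\eta=-1$; in this case $\rho^L\ge(1-q)^{1/q}\ge1/4$. If $\rho<1/2$, put $\eta=1$; in this case $L=1$. In both cases $\rho^{L-1}\ge1/4$, with the convention $0^0=1$.

\paragraph{The instances} The states are $s_1$, two absorbing states $s_+$ and $s_-$, and states $d_i,u_i$ for $1\le i\le S_0$. Any remaining state is unreachable. The reward is $1$ in $s_+$ at steps $h>H/2$, and $0$ otherwise. To \emph{stop with probability $p$} means to move to $s_+$ with probability $p$ and to $s_-$ otherwise.

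For $1\le j\le J$, period $j$ consists of the steps $2L(j-1)+2,\dots,2Lj+1$. Its first $L$ steps are \emph{decision steps}, and the other $L$ are \emph{search steps}. A pair $c=(i,j)$ is a \emph{context}, and there are $C$ contexts. Each context has either no mark or one mark. A mark is one of the $M$ pairs formed by a search step of period $j$ and an action in $\{2,\dots,A\}$. The transitions are as follows.
\begin{itemize}
\item Actions have no effect in $s_1$. At step $2L(j-1)+1$, with probability $1/(J-j+1)$, the process moves to a uniformly random $d_i$. Otherwise it stays in $s_1$. Every episode thus enters exactly one context, chosen uniformly.
\item In $d_i$ at a decision step, action $1$ (\emph{safe}) stops with probability $1/2+\eta\gamma/8$, and action $2$ (\emph{risky}) moves to $u_i$. The other actions (\emph{wait}) stay in $d_i$, except at the last decision step, where they move to $s_-$.
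\item In $u_i$ at a decision step, all actions stay in $u_i$.
\item In $u_i$ at a search step, action $1$ stays in $u_i$, except at the last search step, where it stops with probability $1/2$. Every other action stops with probability $1/2+\eta\gamma$ if it is marked at this step in context $(i,j)$, and with probability $1/2$ otherwise.
\end{itemize}
Since $2LJ+1\le H/2$, the process is absorbed before any reward is paid. We measure values in units of $H'=\lceil H/2\rceil$, the return obtained on reaching $s_+$.

\paragraph{Optimal values} Fix a context. The $Q^*$-value of the safe action is $1/2+\eta\gamma/8$. If there is no mark, that of the risky action is $1/2$. Suppose that there is a mark at the $l$-th search step. If $\rho\ge1/2$, backward induction with \eqref{eq:bellopt} shows that the risky action has value $1/2-\rho^l\gamma\le1/2-\gamma/4$. If $\rho<1/2$, it has value $1/2+q\gamma\ge1/2+\gamma/4$. So the presence of a mark reverses the order of the two options. In all cases, the larger value $v^+$ and the smaller value $v^-$ satisfy
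\[
v^+-v^-\ge\gamma/8\qquad\text{and}\qquad v^-\ge\tfrac34v^+ .
\]

With $b\le L$ decision steps remaining, the optimal value of $d_i$ is $(1-\rho^b)v^+$. Indeed, by induction, waiting has value $(1-\rho^{b-1})v^+\le\frac34v^+\le v^-$. So waiting is the worst action, and \eqref{eq:bellopt} gives $qv^++\rho(1-\rho^{b-1})v^+=(1-\rho^b)v^+$. The optimal value on entering the context is therefore $\alpha v^+$.

\paragraph{The loss of a policy} Let $\pi$ be a Markov policy. Let $\alpha_1$ and $\alpha_2$ be the probabilities of leaving $d_i$ by the safe and the risky action in context $c$, when the adversary always waits. They depend only on $\pi$ and $c$, not on the marks. Both exits require the agent to act, so $\alpha_1+\alpha_2\le\alpha$. Let $\alpha_+$ be the one that belongs to the better option. Since $Q^\pi\le Q^*$, the robust value of $\pi$ on entering the context is at most $\alpha_+v^++(\alpha-\alpha_+)v^-$. Its loss there is at least $(\alpha-\alpha_+)\gamma/8$.

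Put $\phi_c(\pi)=\alpha_1/\alpha\in[0,1]$. Let $\mathrm{err}_c(\pi)$ be $1-\phi_c(\pi)$ if the safe option is better, and $\phi_c(\pi)$ otherwise. Then $\alpha-\alpha_+\ge\alpha\,\mathrm{err}_c(\pi)$. Values at $s_1$ are averages over the contexts. In the original units,
\begin{equation}\label{eq:loss}
\frac1K\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)\ge\frac{\alpha\gamma H'}{8}\,\Delta,
\qquad \Delta=\frac1{CK}\sum_{c,k}\mathrm{err}_c(\pi^k)\in[0,1].
\end{equation}

\paragraph{Marks are hard to detect} Draw the instance at random. Independently for each context, there is no mark with probability $1/2$, and otherwise the mark is uniform. Fix $c$ and condition on the marks of all other contexts. Let $\PP_0$ be the law of the learner's data and outputs when $c$ has no mark, and let $\PP_\omega$ be the law when its mark is $\omega$. Let $n_\omega$ be the expected number of plays of $\omega$ in context $c$ under $\PP_0$. An episode enters $c$ with probability $1/C$ and plays at most one candidate mark, so $\sum_\omega n_\omega\le K/C$. The chain rule for relative entropy gives
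\[
\mathrm{KL}(\PP_0\|\PP_\omega)=-\tfrac12n_\omega\log(1-4\gamma^2)\le4\gamma^2n_\omega .
\]
By the inequalities of Pinsker and Jensen,
\[
\mathrm{TV}\Big(\PP_0,\frac1M\sum_\omega\PP_\omega\Big)\le\sqrt{\frac{2\gamma^2K}{CM}}\le\frac12 .
\]
The statistic $\bar\phi=\frac1K\sum_k\phi_c(\pi^k)$ lies in $[0,1]$, so its means with and without a mark differ by at most $1/2$. The average error in context $c$ is $\bar\phi$ in one of these two cases and $1-\bar\phi$ in the other. Its expectation is therefore at least $1/4$.

It follows that $\E\Delta\ge1/4$, and hence $\PP(\Delta\ge1/8)\ge1/7$. The last inequality must then hold for some fixed instance. When $\Delta\ge1/8$, \eqref{eq:params} shows that the right side of \eqref{eq:loss} is at least
\[
\frac{\kappa H}{32\cdot34\cdot2\cdot64}\min\big\{1,\sqrt{SAH/K}\big\}\ge10^{-6}\kappa H\min\big\{1,\sqrt{SAH/K}\big\}.
\]
Multiplying by $K$ proves the theorem. \qed

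\section{Proof of Theorem~\ref{thm:games}}\label{app:games}

The proofs of Lemmas~\ref{lem:count}--\ref{lem:step} and~\ref{lem:sum} use only the following properties of the planner and the behavior policy.
\begin{enumerate}
\item There are at most three queries per step, and the estimates have the ranges in \eqref{eq:range}.
\item Given the active cells and the counters, the estimates and policies at step $h$ are fixed functions of the training blocks at step $h$ and the estimates at step $h+1$.
\item Given the earlier rounds, the two episodes of a round are independent and follow the same law, which is determined by the planned policies.
\end{enumerate}
All three hold in Section~\ref{sec:games}. So those lemmas hold for $\up Q$ and $\lo Q$, with $AB$ in place of $A$. Assume $\cE$, fix a round, and let $\mu,\nu$ be the marginals of $\pi$.

Suppose that $\up V_{h+1}\ge V_{h+1}^{\dagger,\nu}$. By \eqref{eq:cce} and Lemma~\ref{lem:step},
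\[
\up V_h(s)\ge\max_{a}\E_{b\sim\nu_h(\cdot|s)}\big[R_h+P_hV_{h+1}^{\dagger,\nu}\big](s,a,b)=V_h^{\dagger,\nu}(s).
\]
By induction $\up V_1\ge V_1^{\dagger,\nu}$, and symmetrically $\lo V_1\le V_1^{\mu,\dagger}$. So the $k$-th summand in the theorem is at most $|\mathcal I_k|$.

Now view $\pi$ as a Markov policy on action pairs. Apply Lemma~\ref{lem:eval} with $i=1$ and $c_h=r_h$, once with $F=\up V$ and once with $F=\lo V$. This gives $|\mathcal I_k|\le80H\sqrt{\Gamma^t}$ for the episodes of round $t$, and $|\mathcal I_k|\le H$ always holds. Lemma~\ref{lem:sum} and the Cauchy--Schwarz inequality yield $\sum_k|\mathcal I_k|\le\mathcal R(K)$, from which both claims follow. \qed

\end{document}
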